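# The Communication Complexity of Federated Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the communication cost of federated multi-objective optimization (FMOO) depends on the number of objectives. Let $N$ clients hold $M$ non-convex, $L$-smooth objectives in $d$ dimensions with initial losses at most $\Delta$. We consider two tasks: following conflict-avoidant directions to an $\epsilon$-Pareto stationary point, and finding such a point that respects a user's preference. For small $\epsilon$ and large $d$, the optimal cost of each task is

$$\widetilde\Theta\Big(d\,\min\{M\sqrt N,\;N\}\,\frac{L\Delta}{\epsilon^2}\Big)\ \text{ bits.}$$

The cost therefore grows linearly in $M$ up to $M=\sqrt N$, and then stops growing. The lower bounds hold for all randomized interactive protocols, with arbitrary compression and unlimited local computation. The matching algorithm needs no bound on gradients or on client heterogeneity.

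## 1 INTRODUCTION

Multi-objective optimization (MOO) trains one model on several losses. In the federated version, each loss is an average over clients:

$$\min_{x\in\mathbb R^d}\ [F_1(x),\dots,F_M(x)]^\top,\qquad F_k=\frac1N\sum_{i=1}^N f_{i,k}.\tag{1}$$

The direct approach has every client upload $M$ gradients per round (Yang et al., 2023). Askin et al. (2025) sought to remove this factor of $M$. In their method FedCMOO, and in its preference-based variant, a client uploads $\Theta(d)$ numbers per round.

Short messages do not settle the question, because more rounds may be needed. Convergence to Pareto stationarity does not settle it either, since a stationary point of $F_1$ is already Pareto stationary. Multi-objective methods are used to obtain more: updates that improve all objectives, or a solution with a prescribed trade-off. We ask how many bits these guarantees cost in total.

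Write $T=L\Delta/\epsilon^2$. Uploading all gradients at every step achieves either guarantee with $\widetilde O(MNdT)$ bits. We show that a protocol can save a factor of $M$ or a factor of $\sqrt N$, and that the two savings cannot be combined.

**Contributions.** Sections 2 and 3 cover earlier work and definitions. Our results are as follows.

- We give an algorithm that finds a near-optimal common descent direction at every step. It uploads $\widetilde O(d\min\{M\sqrt N,N\}T)$ bits when $M^2\le d$ and $T\ge\sqrt N$ (Section 4, Theorem 1).
- We prove a matching lower bound for conflict-avoidant descent (Theorem 2).
- We prove the same upper and lower bounds for preference-based FMOO (Theorem 3). This lower bound is our main result. It constrains only the final output, so it covers protocols that follow no descent path.

## 2 RELATED WORK

**Multi-objective Optimization.** The multi-gradient descent algorithm (MGDA) moves in the direction of greatest worst-case improvement (Fliege and Svaiter, 2000; Désidéri, 2012). Staying close to this direction is called conflict avoidance (Chen et al., 2023). Computing it is a ball–simplex matrix game, which takes $\widetilde\Theta(\delta^{-2/3})$ matrix–vector products at relative accuracy $\delta$ (Kornowski and Shamir, 2024; Karmarkar et al., 2026). Using that solver at each step would cost $\widetilde O(N(d+M)T^{4/3})$ bits. We do better because a vector of directional derivatives has only $M$ entries and is cheap to send.

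**Federated MOO.** The methods of Yang et al. (2023) and Zhao et al. (2026) upload $\Theta(Md)$ numbers per client and round. FedCMOO and FedHV (Dehghanpour et al., 2026) upload $O(d+M)$. These works prove upper bounds. To our knowledge, no earlier lower bound shows that the number of model-sized messages must grow with $M$.

**Preference-based MOO.** Mahapatra and Rajan (2020) seek Pareto solutions with prescribed loss ratios. Askin et al. (2025) give a federated version without a convergence theorem. We use the closely related Tchebycheff formulation (see Lin et al., 2024). Smoothing finds its stationary points with $\widetilde O(\epsilon^{-3})$ Jacobian products (Drusvyatskiy and Paquette, 2019).

**Communication Lower Bounds.** Bit complexity in optimization goes back to Tsitsiklis and Luo (1987); see also Alistarh and Korhonen (2020). Those bounds concern global minimization. The stationarity bounds of Gruntkowska et al. (2024) and Tyurin (2025) restrict the compressors and the algorithms.

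**Borrowed Techniques.** Our algorithm uses recursive gradient estimates (Nguyen et al., 2017; Fang et al., 2018), which already give the $\sqrt N$ saving for one objective. It also uses sketched preconditioners (Rokhlin and Tygert, 2008; Pilanci and Wainwright, 2016). Our hard functions draw on the chains of Carmon et al. (2020) and on the embedding of communication problems into local search (Babichenko et al., 2019). Lemma 1 follows the Fisher information method of Barnes et al. (2020) and Barnes and Özgür (2021). Lemma 6 is in the spirit of information bounds for set disjointness (Bar-Yossef et al., 2004).

## 3 PRELIMINARIES

**Notations.** Norms are Euclidean or operator norms, and $\mathcal S_M$ is the probability simplex. We write $J(x)=[\nabla F_1(x),\dots,\nabla F_M(x)]$, define $J_i(x)$ likewise for client $i$, and set $\Phi=\max_kF_k$. Tildes hide polylogarithmic factors in $d,M,N,T$.

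**Pareto Stationarity and Conflict Avoidance.** For offsets $\zeta\in\mathbb R^M_{\ge0}$, the minimax theorem gives

$$\gamma_\zeta(x):=\max_{\|u\|\le1}\min_k\{\langle\nabla F_k(x),u\rangle+\zeta_k\}=\min_{w\in\mathcal S_M}\{\|J(x)w\|+\langle w,\zeta\rangle\}.\tag{2}$$

The quantity $\gamma=\gamma_0$ is the best common descent rate. A point is *$\epsilon$-Pareto stationary* if $\gamma(x)\le\epsilon$.

**Definition 1 (Task CA).** Output directions $u_t$ and iterates $x_{t+1}=x_t-\rho_tu_t$ that start at $x_0=0$, end at an $\epsilon$-Pareto stationary point, and satisfy

$$\|u_t\|\le1,\qquad 0<\rho_t\le 2\gamma(x_t)/L,\qquad \min_k\langle\nabla F_k(x_t),u_t\rangle\ge0.99\,\gamma(x_t).$$

This is MGDA with directions that are 99% optimal. The range of $\rho_t$ includes every step length for which $L$-smoothness guarantees common descent.

**Federated Protocols.** Client $i$ knows $f_{i,1},\dots,f_{i,M}$ completely, and the server has no input. All parties share randomness and may compute without limit. Broadcasts are free, so everyone sees every uploaded bit. The transcript and the shared randomness determine the next speaker and the output. Messages are arbitrary measurable functions of what the speaker knows.

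The *cost* is the worst-case total number of uploaded bits. A protocol must succeed with probability at least $2/3$ on every admissible instance. The model includes local training, stochastic gradients, adaptive client selection and any form of compression.

## 4 PROPOSED ALGORITHM

Each iteration of Algorithm 1 calls a subroutine that returns $\hat\gamma$ and $u$ with

$$\|u\|\le1,\qquad \min_k\{\langle\nabla F_k(x),u\rangle+\zeta_k\}\ge\hat\gamma-\frac{\epsilon}{500},\qquad \hat\gamma\ge0.999\,\gamma_\zeta(x)-\frac{\epsilon}{500}.\tag{3}$$

> **Algorithm 1.** Set $x=0$ and repeat at most $3T+1$ times:
>
> 1. Set $\zeta=0$. (Section 6 uses other offsets.)
> 2. Obtain $(\hat\gamma,u)$ from the chosen subroutine.
> 3. If $\hat\gamma\le0.9\epsilon$, stop. Otherwise broadcast $u$ and set $x\leftarrow x-(\epsilon/L)u$.

The first subroutine is meant for $M\le\sqrt N$, and the second for larger $M$.

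**TrackJacobian.** The server maintains an estimate $\widehat J$. Every $\lceil\sqrt N\rceil$ iterations, starting with the first, all clients upload $J_i(x)$ and $\widehat J$ is reset to their average. In other iterations, the server samples $\Theta(\sqrt N\log(MT))$ clients with replacement and adds the average of their differences $J_i(x)-J_i(x_{\rm previous})$ to $\widehat J$. It returns the value and a maximizer of (2), with $\widehat J$ in place of $J$.

**SketchGram.** The server never learns $J=J(x)$. It uses a sketch to choose an achievable vector of descent rates, and then solves for a direction that achieves them. Let $\lambda=\epsilon/1000$ and $H=J^\top J+\lambda^2I$.

> 1. Draw a shared Gaussian matrix $S$ with $\Theta(M+\log T)$ rows and $\mathbb E S^\top S=I$. Clients upload $SJ_i$. Set $\widehat H=0.999\,((SJ)^\top SJ+\lambda^2I)$.
> 2. Choose $p\in\mathbb R^M$ to maximize $\min_k(p_k+\zeta_k)$ subject to $p^\top\widehat H^{-1}p\le1$. Let $\hat\gamma$ be the maximum.
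> 3. Starting from $v=0$, repeat $v\leftarrow v+\widehat H^{-1}(p-Hv)$ for $\Theta(\log T)$ iterations.
> 4. Return $\hat\gamma$ and the projection $u$ of $Jv$ onto the unit ball.

To form $Hv$, clients first upload the single combined gradient $J_iv$. After the server broadcasts $Jv$, they upload the $M$ numbers $J_i^\top Jv$.

## 5 THEORETICAL ANALYSIS

An instance is admissible if it meets two assumptions.

**Assumption 1 (Smoothness).** Every $\nabla f_{i,k}$ is $L$-Lipschitz.

**Assumption 2 (Bounded Initial Loss).** Every $F_k$ is nonnegative, and $F_k(0)\le\Delta$.

Throughout, $N\ge2$ and $T=L\Delta/\epsilon^2\ge2$.

**Theorem 1 (Upper Bound).** Algorithm 1 solves Task CA. With TrackJacobian it uses $O(T)$ rounds and $\widetilde O(Md(N+\sqrt N\,T))$ bits. With SketchGram it uses $O(T\log T)$ rounds and $\widetilde O(N(d+M^2)T)$ bits. These bounds remain valid if each broadcast is charged once.

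**Theorem 2 (Lower Bound).** There is an absolute constant $C$ such that, if $T\ge C\sqrt N$ and $d\ge C\log(NT)$, every protocol for Task CA has cost at least

$$\frac1C\,d\,\min\{M\sqrt N,N\}\,T.\tag{4}$$

**Proof.** See Appendix A for both theorems.

**Corollary 1 (Cost of Conflict Avoidance).** If in addition $d\ge M^2$, the optimal cost of Task CA is $\widetilde\Theta(d\min\{M\sqrt N,N\}T)$.

Running TrackJacobian on $F_1$ alone finds a Pareto stationary point with $\widetilde O(d\sqrt N\,T)$ bits. Conflict avoidance multiplies this cost by $\min\{M,\sqrt N\}$. For $M\le\sqrt N$, handling the $M$ gradients separately is optimal up to logarithms. For $\sqrt N\le M\le\sqrt d$, further objectives are essentially free.

The factor arises as follows. A gradient component of size $\epsilon$ can be hidden under client-level noise of size $\sqrt N\epsilon$, and learning it then costs $\Omega(Nd)$ bits. Smoothness allows this noise to be renewed once in every $\sqrt N$ steps of length $\epsilon/L$. With $M$ objectives, $M$ hidden components can be renewed together and then demanded one after another, at most one per step.

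## 6 PREFERENCE-BASED FEDERATED MOO

A preference $r\in\mathbb R^M_{>0}$ asks for a Pareto solution with $r_1F_1=\dots=r_MF_M$. We absorb $r_k$ into $F_k$. Exact balance can be infeasible, so we use the stationarity condition for minimizing $\Phi$.

**Definition 2 (Task Pref).** Output a point $x$ for which some $w\in\mathcal S_M$ satisfies

$$\|J(x)w\|\le\epsilon,\qquad \sum_kw_k\big(\Phi(x)-F_k(x)\big)\le\epsilon^2/L.\tag{5}$$

Every $\epsilon$-Pareto stationary point whose losses agree to within $\epsilon^2/L$ satisfies (5). For this task, clients also upload their $M$ loss values in each iteration of Algorithm 1, and the server sets $\zeta_k=(L/\epsilon)(\Phi(x)-F_k(x))$.

**Theorem 3 (Cost of a Preference).**

(a) This variant solves Task Pref within the bounds of Theorem 1, plus $\widetilde O(MNT)$ bits.

(b) There is an absolute constant $C$ such that, if $T\ge C\sqrt N$ and $d\ge CT\log(Nd)$, every protocol for Task Pref has cost at least (4).

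Hence, if also $d\ge M^2$, the optimal cost is $\widetilde\Theta(d\min\{M\sqrt N,N\}T)$.

**Proof.** See Appendix A.

The hard instances contain an exactly balanced stationary point. Part (b) therefore applies to the loss-ratio formulation too, even when feasibility is promised. It also limits methods with the message pattern of FedCMOO. If $n$ clients each upload $\widetilde O(d)$ bits per round, then $\widetilde\Omega(\min\{M\sqrt N,N\}T/n)$ rounds are necessary, however much local training is done.

Part (b) is harder than Theorem 2 because one output vector cannot contain all the hidden gradients. Our construction makes it contain short checksums of them. Each checksum depends on one hidden gradient from each of $\min\{M,\lfloor\sqrt N\rfloor\}$ objectives. We show that every solution displays all the checksums, and that producing them requires $\Omega(Nd)$ bits per hidden gradient.

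## 7 CONCLUDING REMARKS

We have identified, up to logarithms, the communication cost of conflict avoidance and of preferences in high-dimensional FMOO. Both grow linearly in the number of objectives until it reaches $\sqrt N$. Our upper bounds use exact local gradients and values, and we have not optimized the constants. The tight cost remains open for general $M^2>d$ and for preference tolerances much larger than $\epsilon^2/L$.

## A PROOFS OF THE THEOREMS

### A.1 Definitions

The letter $C$ denotes absolute constants that may change from line to line. Information is measured in nats.

**Cutoffs.** Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1]$, equals $0$ on $[2,\infty)$, and has $-2\le\chi'<0$ on $(1,2)$. For $r\ge1$, put

$$\varrho_r(y)=\chi\Big(\frac{\|y\|}{12r}\Big)y,\qquad \Gamma(y)=\int_0^{\|y\|}\min\{q,12\}\,dq.$$

For $\|y\|\le12$ we have $\varrho_r(y)=\nabla\Gamma(y)=y$. Everywhere, $\|\varrho_r(y)\|\le\min\{\|y\|,24r\}$, $\|D\varrho_r\|\le5$ and $\|D^2\varrho_r\|\le C/r$.

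**Normalization.** Let $R=\min\{M,\lfloor\sqrt N\rfloor\}$. We construct $R$ objectives and let the others be copies of the last. The instances have $E$ *epochs* and satisfy, for an absolute constant $C_1\ge1000$,

$$f_{i,k}\text{ is }\ell\text{-smooth with }\ell=C_1\sqrt N/R,\qquad F_k\ge0,\qquad F_k(0)\le C_1ER.\tag{6}$$

Take $E=\lfloor T/(10^4C_1^2\sqrt N)\rfloor\ge1$ and $\eta=100\ell\epsilon/L$. The rescaling $f\mapsto(L\eta^2/\ell)f(\cdot/\eta)$ then gives an admissible instance. In unscaled units, the gradient tolerance is $0.01$, the value tolerance in (5) is at most $0.01$, and the step bound in Task CA is $2\gamma/\ell$.

Since $ER=\Theta(RT/\sqrt N)$, bound (4) for a protocol of cost $B$ follows from

$$B=\Omega(NdER).\tag{7}$$

Our instances are random. They are *good* with probability at least $0.99$, and good instances satisfy (6). Extend the protocol arbitrarily to other inputs, and cut it off after $B$ bits. By averaging, we can fix its randomness so that, with probability at least $0.66$, the instance is good and the output is correct. Let $\Pi$ be the transcript.

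**Keys.** Let $\mathcal N=N(0,I_n/n)$ and $\sigma=\sqrt N/100$. A client that *observes* a Gaussian key $\theta$ receives $X_i=\theta+\sigma Z_i$, where the $Z_i$ are independent copies of $\theta$. We write $\bar X$ for the average over the observers.

**The instance for Task CA.** Let $n=d-1$ and $x=(s,y)\in\mathbb R\times\mathbb R^n$. All clients observe independent keys $\theta_{jk}\sim\mathcal N$, for $j\in[E]$ and $k\in[R]$. Put $s_{\max}=400R(E+1)$ and

$$\kappa_k(s)=20-19\chi\big(\operatorname{dist}(s,2k+2R\mathbb Z)\big),\qquad h_j(s)=\chi\Big(\frac{|s-400Rj|}{100R}\Big),$$

$$f_{i,k}(s,y)=1+\int_s^\infty\chi(q/s_{\max})\kappa_k(q)\,dq+\Gamma(y)-\sum_jh_j(s)\langle X_{i,jk},\varrho_R(y)\rangle.$$

The instance is good if $\|\bar X_{jk}\|\le1.1$, $\|\bar X_{jk}-\theta_{jk}\|\le0.05$ and $\|X_{i,jk}\|\le2\sqrt N$ for all indices. Gaussian concentration gives probability at least $0.99$ when $d\ge C\log(NT)$.

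**The instance for Task Pref.** We may assume $B\le NdT$, since otherwise (4) holds. Put

$$n=\lfloor d/4\rfloor,\qquad Q=\lceil10^6NdT\rceil,\qquad \Lambda=\lceil e^{n/100}\rceil,\qquad m=\lceil C\log(Nd)\rceil.$$

The variables are $y=(y^0,y^1)\in\mathbb R^{2n}$ and *registers* $z_t\in\mathbb R^m$, indexed by $t=(j,k)\in[E]\times[R+1]$. They fit in $\mathbb R^d$ by the assumption on $d$, and spare coordinates are unused. A register with $k\le R$ is *short* and has length $r_t=1$. A register with $k=R+1$ is *long* and has length $r_t=R$.

*Data.* Draw the following independently.

- For each register $t$, uniform unit vectors $a_{t,u},b_{t,u}\in\mathbb R^m$, for $u\in\mathbb Z_Q$.
- For each short $t$, a key $\theta_t=(\theta_t^0,\theta_t^1)\sim\mathcal N\otimes\mathcal N$, and codewords $c_{t,u,l}\sim\mathcal N$ for $u\in\mathbb Z_Q$, $l\in[\Lambda]$.
- For each short $t$, a uniform triple $(\xi_t,u_t,l_t)\in\{0,1\}\times\mathbb Z_Q\times[\Lambda]$.

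Define the checksums $u_{j,R+1}=\sum_{k\le R}u_{jk}\bmod Q$. Then *plant* by overwriting

$$b_{t,u_t}:=a_{t,u_t}=:v_t\quad\text{for all }t,\qquad c_{t,u_t,l_t}:=\theta_t^{\xi_t}\quad\text{for short }t.$$

A group $\mathcal A$ of $\lceil N/2\rceil$ clients knows $a$ and observes the keys. The remaining group $\mathcal B$ knows $b$ and $c$.

The instance is good if, for all applicable indices:

- $\|\bar X_t\|\le2$, $\|\bar X_t-\theta_t\|\le0.05$ and $\|X_{i,t}\|\le2\sqrt N$;
- the vectors $a_{t,\cdot},b_{t,\cdot}$ are pairwise at distance at least $1$, apart from the planted pair;
- the same holds for $\theta_t^0,\theta_t^1,c_{t,\cdot,\cdot}$.

An independent pair of unit vectors violates separation with probability at most $e^{-m/8}$, and a Gaussian pair with probability at most $e^{-n/16}$. A union bound gives goodness with probability at least $0.99$.

*Latches.* Write $\hat z=z/\|z\|$, and define

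$$P(q)=\int_0^q\min\{(s-1)_+,1\}\,ds,\qquad P_r(q)=\int_0^qP'(s)\chi\Big(\frac{s}{4r}\Big)ds,$$

$$\alpha_t(z)=\sum_u\chi(10\|\hat z-a_{t,u}\|),\qquad \beta_t(z)=\sum_u\chi(10\|\hat z-b_{t,u}\|),$$

$$W_t(z)=\tfrac32P(\|z\|)-P_{r_t}(\|z\|)\big(\alpha_t(z)+\beta_t(z)\big).$$

The function $W_t$ vanishes on the unit ball. It decreases outward only near the direction $v_t$, which lies in both lists. Call register $t$ *idle* if $\|z_t\|\le2$. Call it *locked* if $\|z_t\|\ge4r_t$ and $\|\hat z_t-v_t\|\le0.2$.

*Gates.* For short $t$, let

$$\nu_t=1-\big(1-\chi(\|z_t\|/2)\big)\sum_u\chi(5\|\hat z_t-b_{t,u}\|).$$

Set $\nu_{j,R+1}\equiv1$ and $\mu_j=\chi(\|z_{j,R+1}\|/(2R))$, and define

$$g_{jk}=\nu_{jk}\prod_{k'<k}(1-\nu_{jk'}),\qquad h_j=\mu_j\prod_{j'<j}(1-\mu_{j'}).$$

The slow gates $h_j$ select the first unfinished epoch and do not depend on the data. The fast gates $g_{jk}$ select the first unfinished register within an epoch.

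*Pointers.* For short $t$, let

$$p_t=\sum_{u,l}\big[\chi(5\|y^0-c_{t,u,l}\|)+\chi(5\|y^1-c_{t,u,l}\|)\big]b_{t,u}.$$

Where $g_{j,R+1}>0$, each $\hat z_{jk}$ with $k\le R$ is within $0.4$ of exactly one vector $b_{jk,u(k)}$. There we set $p_{j,R+1}=b_{(j,R+1),\,\sum_ku(k)}$. Its value elsewhere is irrelevant. Put

$$U=\sum_jh_j\sum_{k\le R+1}g_{jk}\langle p_{jk},\varrho_1(z_{jk})\rangle.$$

*Objectives.* For absolute constants $K_1,K,C_0\ge1$, chosen in that order, let

$$F_k=C_0ER+K\sum_tW_t(z_t)-U+K_1\Big[\Gamma(y)-\sum_jh_j\langle\bar X_{jk},\varrho_R(y)\rangle+13\sum_jh_jg_{jk}\Big].\tag{8}$$

When $(j,k)$ is selected, the last sum makes $F_k$ the largest loss. That loss draws $y$ to the key $\theta_{jk}$, and $U$ then pushes $z_{jk}$ toward $v_{jk}$.

A client $i\in\mathcal A$ holds

$$f_{i,k}=-\frac N{|\mathcal A|}\Big[K\sum_tP_{r_t}(\|z_t\|)\alpha_t(z_t)+K_1\sum_jh_j\langle X_{i,jk},\varrho_R(y)\rangle\Big].$$

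Each client in $\mathcal B$ holds $N/|\mathcal B|$ times the remaining terms of (8), which depend only on $b$ and $c$. If its lists are not separated, it holds zero functions instead.

### A.2 Intermediate Lemmas

Lemmas 3–5 concern good instances. All lemmas are proved in Appendix A.4.

**Lemma 1 (Information per Bit).** Suppose some clients observe a centered isotropic Gaussian key $\theta$ of any dimension, and all other inputs are fixed. A deterministic protocol of cost $B$ has $I(\theta;\Pi)\le B/\sigma^2$.

For a $C^2$ function, let $\|\phi\|_{(r)}=\sup_x\max\{|\phi|,\,r\|\nabla\phi\|,\,r^2\|\nabla^2\phi\|\}$.

**Lemma 2 (Gates).** Let $\nu_1,\nu_2,\dots$ be finitely many $[0,1]$-valued functions of disjoint blocks of variables, with $\|\nu_j\|_{(r)}\le C$. Put $g_j=\nu_j\prod_{i<j}(1-\nu_i)$. Then $\|\sum_jg_j\phi_j\|_{(r)}\le C'\max_j\|\phi_j\|_{(r)}$ for all $\phi_j$, where $C'$ depends only on $C$.

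**Lemma 3 (Regularity).** Both instances satisfy (6), for suitable $C_0$ and $C_1$. In (8), $\|\nabla U\|\le C$, and the $z$-gradient of $F_k-K\sum_tW_t$ has norm at most $CK_1$.

**Lemma 4 (Latch).** For each $A\ge1$ there is a $K$, depending only on $A$, with the following property. If $\|K\nabla W_t(z_t)\|\le A$, then either register $t$ is locked, or it is idle and $\|K\nabla W_t(z_t)-v_t\|\ge0.09$.

**Lemma 5 (Solutions Display the Checksums).** For suitable $K_1$ and $K$, every long register is locked at every solution of Task Pref. There is also a point at which all $F_k$ are equal and all their gradients vanish.

**Lemma 6 (Planting Is Hard to Detect).** Consider a $B$-bit protocol between two players with private randomness. One holds $\theta\sim\mathcal N$ and $a_1,\dots,a_{Q'}\sim\mu$, for some law $\mu$. The other holds $b_1,\dots,b_{Q'}\sim\mu$ and $c_{u,l}\sim\mathcal N$ for $u\in[Q']$, $l\in[\Lambda]$.

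Let $\mathbb P_0$ be the transcript law when all these are independent. Let $\mathbb P_u$ be its law after overwriting $b_u:=a_u$ and $c_{u,l}:=\theta$ for a uniform $l$. Then

$$\frac1{Q'}\sum_u\mathrm{TV}(\mathbb P_u,\mathbb P_0)\le2\sqrt{\frac B{Q'}}+\frac{\sqrt B}{\Lambda^{1/4}}+\frac{4\,(I(\theta;\Pi\mid a)+1)}{\ln\Lambda},$$

where the information is computed under independence.

### A.3 Proofs of Main Statements

#### Proof of Theorems 1 and 3(a)

Rescale so that $L=\epsilon=1$ and $\Delta=T$.

*Outer loop.* Suppose (3) holds. If the algorithm stops, then $\gamma_\zeta(x)\le0.902/0.999\le1$. By (2), this is the required final condition in each task.

Otherwise, the minimum in (3) is at least $0.898$, and hence $\gamma_\zeta\ge0.898$. That minimum is also at least $0.999\gamma_\zeta-0.004\ge0.99\gamma_\zeta$. For $\zeta=0$, the step therefore meets Definition 1. Smoothness gives

$$F_k(x-u)\le F_k(x)+\zeta_k-0.898+\tfrac12.$$

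For both choices of $\zeta$, $\Phi$ falls by more than $1/3$. So the algorithm stops within $3T+1$ calls. Along the way, nonnegativity and smoothness give $\|\nabla F_k\|^2\le2F_k\le2T$.

It remains to make each call satisfy (3) with failure probability at most $1/(12T)$.

*TrackJacobian.* Let $n_s$ be the sample size. Since the last reset, the error in each column of $\widehat J$ is a martingale with at most $\lceil\sqrt N\rceil n_s$ increments, each of norm at most $2/n_s$. A Euclidean martingale with increment bounds $c_i$ exceeds $\delta$ in norm with probability at most $2\exp(-\delta^2/(2\sum c_i^2))$ (Pinelis, 1994).

With $n_s=C\sqrt N\log(MT)$, all column errors are thus at most $10^{-3}$ with the required probability. This implies (3). Resets upload $O(MNd(1+T/\sqrt N))$ numbers, and the other iterations upload $O(Mdn_sT)$.

*SketchGram.* By the Gaussian subspace embedding theorem (Woodruff, 2014), $C(M+\log T)$ rows give $\|SJv\|=(1\pm10^{-4})\|Jv\|$ for all $v$, with the required probability. Hence $0.9985H\preceq\widehat H\preceq H$. The minimax theorem yields

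$$\hat\gamma=\min_{w\in\mathcal S_M}\Big\{\sqrt{w^\top\widehat Hw}+\langle w,\zeta\rangle\Big\}\ge0.999\gamma_\zeta.$$

For $v^*=H^{-1}p$, we have

$$\|Jv^*\|^2+\lambda^2\|v^*\|^2=p^\top H^{-1}p\le p^\top\widehat H^{-1}p\le1.$$

So $u^*=Jv^*$ lies in the unit ball, and $\|J^\top u^*-p\|=\lambda^2\|v^*\|\le10^{-3}$.

The eigenvalues of $\widehat H^{-1}H$ lie in $[1,1.002]$. Each inner iteration therefore at least halves $\|H^{1/2}(v-v^*)\|$, which starts at most $1$. After $O(\log T)$ iterations, $\|u-u^*\|\le10^{-4}/\sqrt{2T}$, and (3) follows. Each client uploads $O(M^2+(d+M)\log T)$ numbers per call.

*Bits.* The estimates above leave constant slack, $H\succeq10^{-6}I$, and the inner iteration is a contraction. It thus suffices to round all messages to precision $1/\mathrm{poly}(d,M,T)$, rounding $u$ toward zero.

The server needs only sums of client messages, and these sums are bounded by $\mathrm{poly}(d,M,N,T)$. Clients can send their rounded values modulo a power of two exceeding twice this bound. Each number then costs $O(\log(dMNT))$ bits, however large the local gradients are. Loss values add $O(MNT)$ numbers, and broadcasts add $\widetilde O((d+M)T)$. ∎

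#### Proof of Theorem 2

Consider a correct run on a good instance. In the region $s\le s_{\max}$, $\|y\|\le2.1$, we have

$$|\partial_sF_k+\kappa_k(s)|\le0.05,\qquad \|\nabla_yF_k-y\|\le1.1.$$

Every $\kappa_k$ is at least $1$, and at each $s$ one of them equals $1$. Hence $0.95\le\gamma\le3.4$ in this region. The run cannot end there, and its steps there have length at most $0.01$.

Let $g^*$ be the shortest convex combination of the gradients. Definition 1 gives $\langle u,g^*\rangle\ge0.99\gamma$, so

$$\|u-g^*/\gamma\|\le0.15.\tag{9}$$

If $2\le\|y\|\le2.1$, the $y$-part of $u$ satisfies $\langle u_y,y/\|y\|\rangle\ge0.9/3.4-0.15>0.1$. The step then decreases $\|y\|$. By induction, $\|y\|\le2.1$ until $s$ exceeds $s_{\max}$. Before that time, for every $(j,k)$, there is a first iterate with $|s-400Rj-2k|\le0.01$.

At this iterate, $\nabla F_{k'}=(-\kappa_{k'},\,y-\bar X_{jk'})$ for all $k'\le R$. Also $\kappa_k=1$, while $\kappa_{k'}\ge19$ for $k'\ne k$. For such $k'$,

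$$\langle\nabla F_{k'}-\nabla F_k,\nabla F_k\rangle\ge18-2.2\cdot3.2>0.$$

Thus $g^*=\nabla F_k$. By (9), $\theta_{jk}$ is within $0.15\cdot3.4+0.05<0.6$ of $\operatorname{span}(y,u_y)$.

The transcript therefore determines a subspace of dimension at most two that is within $0.6$ of $\theta_{jk}$ with probability at least $0.66$. For an independent subspace, this probability is at most $\Pr(\chi^2_{n-2}\le0.36n)\le e^{-(n-2)/16}$. Data processing for relative entropy gives

$$I(\theta_{jk};\Pi)\ge0.66(n-2)/16-\ln2\ge n/50.$$

The keys are independent, so Lemma 1 applied to their concatenation gives $ERn/50\le B/\sigma^2$. This proves (7). ∎

#### Proof of Theorem 3(b)

Let $Y$ consist of all triples $(\xi_t,u_t,l_t)$ and all planted values $v_t$ and $\theta_t^{\xi_t}$. Given $Y$, the other list entries, codewords, key halves and noise vectors are independent and have their original laws. Call $\theta_t'=\theta_t^{1-\xi_t}$ the *decoy* of a short register $t$, and put

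$$I_t=I(\theta_t';\Pi\mid a,Y).$$

We show that the protocol must reveal $\Omega(n)$ information about every decoy.

Fix a short register $t=(j,k)$, and let $\bar t=(j,R+1)$. Define a second input law by planting the decoy as well. Draw $u'\ne u_t$ and $l'$ uniformly, let $\bar u'=u_{\bar t}-u_t+u'$, and overwrite

$$c_{t,u',l'}:=\theta_t',\qquad b_{t,u'}:=a_{t,u'},\qquad b_{\bar t,\bar u'}:=a_{\bar t,\bar u'}=:v'.$$

We do not assume that the protocol is correct on these inputs.

Given $Y$, apply Lemma 6 with the two groups as players and $Q'=Q-1$. The list entries are the pairs $(a_{t,u'},a_{\bar t,\bar u'})$ and $(b_{t,u'},b_{\bar t,\bar u'})$. The remaining data and noise serve as private randomness. Conditioning on the rest of $a$ can only increase the information term, because $a$ is independent of the decoy. Averaging over $Y$, the two laws of $(Y,\Pi)$ differ in total variation by at most

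$$\delta_t=0.01+400(I_t+1)/n.$$

Under the original law, Lemma 5 shows that the output has $\|\hat z_{\bar t}-v_{\bar t}\|\le0.2$ with probability at least $0.66$. This event is determined by $(Y,\Pi)$. Its probability under the second law is therefore at least $0.66-\delta_t$.

The second law is invariant under exchanging $(\xi_t,u_t,l_t)$ with $(1-\xi_t,u',l')$. The exchange leaves the clients' data unchanged and swaps $v_{\bar t}$ with $v'$. So $\|\hat z_{\bar t}-v'\|\le0.2$ also has probability at least $0.66-\delta_t$.

Together, the two events force $\|v_{\bar t}-v'\|\le0.4$. These are independent uniform unit vectors, so this has probability at most $e^{-m/8}\le0.02$. Hence $0.32-2\delta_t\le0.02$, which gives $I_t\ge n/4000$.

Return to the original law. The decoys are independent of each other, of $(Y,a,b,c)$, and of the noise $Z^{\rm pl}$ in the planted halves of the keys. With $\theta'$ their concatenation, Lemma 1 gives

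$$\frac{ERn}{4000}\le\sum_tI_t\le I(\theta';\Pi\mid a,Y)\le I(\theta';\Pi\mid Y,a,b,c,Z^{\rm pl})\le\frac B{\sigma^2}.$$

This proves (7).

For the last assertion of Theorem 3, use TrackJacobian when $M\le\sqrt N$ and SketchGram otherwise. The additive terms are absorbed because $d\ge T\ge\sqrt N$ and $d\ge M^2$. ∎

### A.4 Proofs of Intermediate Lemmas

**Proof of Lemma 1.** Rescale so that $\theta$ is standard Gaussian. The inputs producing a transcript $\pi$ form a product set $\prod_iA_{i,\pi}$. Thus

$$p_\pi(\theta):=\Pr(\pi\mid\theta)=\prod_ip_{i,\pi}(\theta),\qquad p_{i,\pi}(\theta)=\Pr(\theta+\sigma Z\in A_{i,\pi}).$$

Discard transcripts of probability zero. The remaining factors are smooth and positive, with scores

$$s_{i,\pi}=\nabla\ln p_{i,\pi}=\sigma^{-1}\,\mathbb E[Z\mid\theta+\sigma Z\in A_{i,\pi}].$$

If an event has probability $p$ and $Z$ has conditional mean $w$ on it, Jensen's inequality gives $e^{\|w\|^2}\le e^{\|w\|^2/2}/p$. Hence $\|s_{i,\pi}\|^2\le2\sigma^{-2}\ln(1/p_{i,\pi})$.

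The identity $\sum_\pi\prod_ip_{i,\pi}(\theta_i)=1$ holds for arbitrary separate parameters $\theta_i$. Differentiating in two of them gives $\sum_\pi p_\pi\langle s_{i,\pi},s_{i',\pi}\rangle=0$ for $i\ne i'$. Therefore

$$\sum_\pi\frac{\|\nabla p_\pi\|^2}{p_\pi}=\sum_\pi p_\pi\sum_i\|s_{i,\pi}\|^2\le\frac2{\sigma^2}\sum_\pi p_\pi\ln\frac1{p_\pi}\le\frac{2B}{\sigma^2}.$$

The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\mathbb E[p\ln(p/\mathbb Ep)]\le\frac12\mathbb E[\|\nabla p\|^2/p]$. Apply it to each $p_\pi$ and sum. The left sides add up to $I(\theta;\Pi)$. ∎

**Proof of Lemma 2.** Nonnegativity and smoothness give $\|\nabla\nu_j\|^2\le2C\nu_j/r^2$. Fix numbers $|c_j|\le1$, and let $G=\sum_jc_jg_j$.

Consider independent trials with success probabilities $\nu_j$. Then $G$ is the expected value of $c_j$ at the first success, counted as zero if there is none. As a multilinear function of $\nu$, it satisfies

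$$|\partial_jG|\le2\prod_{l<j}(1-\nu_l),\qquad |\partial_i\partial_jG|\le2\prod_{l<j,\;l\ne i}(1-\nu_l)\quad(i<j).$$

Since the blocks are disjoint, $\|\nabla G\|^2\le8Cr^{-2}\sum_jg_j\le8Cr^{-2}$. The diagonal blocks of $\nabla^2G$ have norm at most $2C/r^2$. The off-diagonal part has squared Frobenius norm at most

$$\frac{32C^2}{r^4}\sum_{i<j}\nu_i\nu_j\prod_{l<j,\;l\ne i}(1-\nu_l).$$

The sum is the probability of at least two successes. Hence $\|G\|_{(r)}=O(1)$.

Now differentiate $\sum_jg_j\phi_j$ up to twice along a unit vector. Bound each resulting sum by the estimate on $G$, with $c_j$ proportional to $\phi_j$ or to its directional derivative at the point in question. ∎

**Proof of Lemma 3.** Note that $\|\langle X,\varrho_R(\cdot)\rangle\|_{(R)}\le CR\|X\|$.

In the CA instance, the $h_j$ have supports with disjoint interiors, and $\|h_j\|_{(R)}\le C$. The key term is therefore $C\sqrt N/R$-smooth, and the other terms are $C$-smooth. Also $\Gamma(y)-1.1\|y\|\ge-1$ and $F_k(0)\le1+40s_{\max}$. As $R\le\sqrt N$, this gives (6).

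In the Pref instance, separation ensures that the bumps belonging to any one list have disjoint closed supports. So $\nu_t$ and $\langle p_t,\varrho_1(z_t)\rangle$ have $\|\cdot\|_{(1)}\le C$ for short $t$. Near any point, $g_{j,R+1}p_{j,R+1}$ equals $g_{j,R+1}$ times a fixed unit vector.

Applying Lemma 2 with $r=1$, first to $g$ and then to $h$, gives $\|U\|_{(1)}\le C$ and $\|\sum_jh_jg_{jk}\|_{(1)}\le C$. Applying it with $r=R$ shows that $\sum_jh_j\langle X_j,\varrho_R(y)\rangle$ has gradient at most $C\max_j\|X_j\|$ and Hessian at most $C\max_j\|X_j\|/R$. Taking $X_j=\bar X_{jk}$ proves the gradient claims. Taking $X_j=X_{i,jk}$ bounds the smoothness of the local key terms by $C\sqrt N/R$.

Each term of $W_t$ vanishes for $q=\|z\|\le1$. The profiles $P$ and $P_r$ are at most $q$, and their derivatives are bounded by $1$ and $C$-Lipschitz. The first and second derivatives of $\alpha_t,\beta_t$ are $O(1/q)$ and $O(1/q^2)$. Each term is thus $C$-smooth, and so is its sum over the disjoint registers. Both group factors are at most $3$, which proves the smoothness in (6).

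Finally, $W_t\ge-16r_t$, $\sum_tr_t=2ER$ and $\Gamma(y)-2\|y\|\ge-2$. A large $C_0$ gives $F_k\ge0$, and $F_k(0)=O(ER)$. ∎

**Proof of Lemma 4.** Drop the index $t$. Let $q=\|z\|$ and $\delta=\|\hat z-v\|$, and let $\varphi$ be the angle between $z$ and $v$. If $q\le1$, then $\nabla W=0$ and the claim holds. Assume $q>1$.

Suppose $\delta>0.2$. Then $\alpha+\beta\le1$, so the radial derivative of $W$ is at least $P'(q)/2$. For $K>2A$, this forces $q-1\le2A/K$. The register is thus idle, and $P_r(q)\le2A^2/K^2$.

The tangential part of $K\nabla W$ then has norm at most $20KP_r(q)\le40A^2/K$, which is at most $0.01$ for large $K$. So $K\nabla W$ is within $0.01$ of the ray through $z$. That ray is at distance at least $0.19$ from $v$, proving the claim.

Suppose instead that $\delta\le0.2$ and the register is not locked, so $q<4r$. Near $z$, we have $W=P(q)\,\omega(\varphi)$, where

$$\omega(\varphi)=\tfrac32-2\chi(20\sin(\varphi/2)).$$

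The function $\omega$ is nondecreasing, and $\omega'>0$ at its only zero. By compactness, $\omega^2+\omega'^2\ge c_0^2$ for an absolute $c_0>0$.

The radial and tangential components of $\nabla W$ are $P'\omega$ and $P\omega'/q$. For $q\ge2$, we have $P'=1$ and $P/q\ge1/4$, so $\|K\nabla W\|\ge Kc_0/4$. This exceeds $A$ for large $K$. Hence the register is idle.

The corresponding components of $K\nabla W-v$ are

$$KP'\omega-\cos\varphi\qquad\text{and}\qquad KP\omega'/q+\sin\varphi.$$

If $\delta\le0.1$, then $\omega=-1/2$ and the first is at most $-0.99$. Otherwise, the second is at least $0.09$. ∎

**Proof of Lemma 5.** Choose $K_1\ge100(\sup\|\nabla U\|+1)$ using the absolute bound in Lemma 3. Let $x$ be a solution with weights $w$. We merge the weights of duplicate objectives.

By Lemma 3, $\|K\nabla W_t(z_t)\|\le A:=CK_1+1$ for all $t$. Choose $K$ by Lemma 4. Every register is then idle or locked. Consequently, each $\nu_t$ and $\mu_j$ equals $0$ or $1$. These are their extreme values, so all gates have zero gradient at $x$.

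Suppose some long register is idle. Let $j$ be the first such epoch, and let $t=(j,k)$ be its first idle register. Then $h_j=g_{jk}=1$, and every other product $h_{j'}g_{j'k'}$ is zero. Each objective has $z_t$-gradient $K\nabla W_t(z_t)-p_t$. We show that $p_t=v_t$. By Lemma 4, this contradicts the gradient tolerance $0.01$.

If $k=R+1$, all short registers of epoch $j$ are locked. They display the indices $u_{j1},\dots,u_{jR}$, so $p_t=v_t$ by the definition of the checksum.

If $k\le R$, put $\bar X_w=\sum_{k'}w_{k'}\bar X_{jk'}$. Stationarity in $y$ and the choice of $K_1$ give

$$\|\nabla\Gamma(y)-D\varrho_R(y)^\top\bar X_w\|\le0.01.$$

The second vector has norm at most $10$, so $\|y\|<12$. The inequality then reads $\|y-\bar X_w\|\le0.01$, and in particular $\|y\|\le3$. By (8), for every $k'\ne k$,

$$F_k(x)-F_{k'}(x)\ge K_1(13-12)\ge1.$$

The value tolerance forces $w_k\ge0.99$. Therefore $\|y-\theta_t\|\le0.01+0.04+0.05=0.1$. The half $y^{\xi_t}$ is within $0.1$ of $c_{t,u_t,l_t}$, and every other distance in the definition of $p_t$ is at least $0.9$. So $p_t=b_{t,u_t}=v_t$, as required.

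For the second claim, take $y=0$ and $z_t=q_tv_t$, where $\chi(q_t/(4r_t))=3/4$. All $h_j$ vanish near this point, so the objectives coincide there. Each $\nabla W_t$ vanishes at the point, as does $\nabla\Gamma$. ∎

**Proof of Lemma 6.** Fix $u$ and a transcript $\pi$ with $\mathbb P_0(\pi)>0$. Under independence, let $f(s)f(\vartheta\mid s)$ be the posterior density of $(a_u,\theta)$ relative to $\mu\otimes\mathcal N$. Let $g(s)g(\vartheta\mid s)$ be that of $(b_u,c_{u,l})$, with $l$ uniform. The probability of $\pi$ given the inputs is a product of one factor for each player. Hence

$$\frac{\mathbb P_u(\pi)}{\mathbb P_0(\pi)}=\int f(s)g(s)\int f(\vartheta\mid s)g(\vartheta\mid s)\,d\mathcal N(\vartheta)\,d\mu(s).$$

Put $D=\Lambda^{1/4}$, and define

$$e_1(s)=\int(f(\vartheta\mid s)-D)_+\,d\mathcal N,\qquad e_2(s)=\int(1-g(\vartheta\mid s))_+\,d\mathcal N.$$

Truncating the inner densities at $D$ and $1$ shows that the inner integral is at least $1-e_1-De_2$. It is also nonnegative, so we may first truncate both outer densities at $1$. This gives

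$$1-\frac{\mathbb P_u(\pi)}{\mathbb P_0(\pi)}\le\int(1-f)_+\,d\mu+\int(1-g)_+\,d\mu+\int fe_1\,d\mu+D\int ge_2\,d\mu.$$

Total variation is the $\mathbb P_0$-expectation of the positive part of the left side. We bound the expectations of the four terms on the right.

By Pinsker's and Jensen's inequalities, the first is at most $\sqrt{I(a_u;\Pi)}$. Independence gives $\sum_uI(a_u;\Pi)\le B$, so its average over $u$ is at most $\sqrt{B/Q'}$. The same holds for the second.

Since $x\ln x\ge-1$, we have

$$e_1(s)\ln D\le1+\int f(\vartheta\mid s)\ln f(\vartheta\mid s)\,d\mathcal N.$$

The third term thus has expectation at most $(1+I(\theta;\Pi\mid a_u))/\ln D$. By independence, $I(\theta;\Pi\mid a_u)\le I(\theta;\Pi\mid a)$.

For the fourth, $c_{u,l}$ is independent of $(b_u,l)$, so

$$I(c_{u,l};\Pi\mid b_u)\le I(c_{u,l};\Pi\mid b_u,l)\le B/\Lambda.$$

Pinsker's inequality bounds its expectation by $D\sqrt{B/\Lambda}=\sqrt B\,\Lambda^{-1/4}$. Adding the four bounds completes the proof. ∎
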